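# Worst-$m$: Instance-Optimal Memory and Exact Regret in Global Optimization of Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer ECPv2 tests each candidate against only the $m$ worst points evaluated so far. We ask whether these are the right points to remember, and what forgetting the others costs. We study the test with a fixed slope above the Lipschitz constant and prove three results.

First, on every Lipschitz function, Worst-$m$ matches any other way of choosing $m$ past evaluations, even one that knows the function, up to constant factors in memory and budget. Second, at a nondegenerate maximum in dimension $d$, its regret after $n\ge m$ evaluations has order $(mn)^{-2/d}$, and we find the limit law. For $1\ll m\ll n$ the constant is the jamming density of random sequential adsorption. The case $m=n$ gives the limit law of LIPO. Third, we characterize the best constant attainable by any memory. Worst-$m$ misses it in every dimension, but by a factor of at most four in regret.

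## 1 Introduction

Lipschitz optimizers such as LIPO (Malherbe and Vayatis 2017) and ECP (Fourati et al. 2025a) save expensive evaluations by screening random candidates. Each evaluated point rules out a ball around itself, and a candidate is evaluated only if it avoids every ball. The test therefore slows down as the archive grows.

ECPv2 (Fourati et al. 2025b) limits this cost by keeping only the $m$ worst evaluations in the test. Its regret bound, of order $n^{-1/d}$, does not depend on $m$ and also holds for Pure Random Search (PRS). The bound thus leaves open what the memory contributes.

It is also unclear whether the worst points are a good choice. They have the largest balls, but these balls may overlap and tend to lie far from the maximizer. This work determines the value of the Worst-$m$ memory and compares it with every alternative.

### Contributions

1. **Instance-optimality.** We give matching finite-time bounds, in terms of one explicit profile of the objective, for Worst-$m$ and for arbitrary $m$-point memories (Theorem 1).
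2. **Exact regret.** At a nondegenerate maximum, we derive the limit law of the regret whenever $m\to\infty$, up to and including full memory (Theorem 2).
3. **The optimal constant.** We identify the best constant $\Gamma_d\in[1,4]$ over all memories and give a black-box rule that approaches it. Worst-$m$ needs $1.495\ldots$ times the optimal memory when $d=1$, and $\Omega(d)$ times in high dimension (Theorem 3 and Proposition 1).

## 2 Related Work

Uniform sampling from the region not yet excluded goes back to the pure localisation search of Baritompa et al. (1995). The closest analysis to ours is that of LIPO by Malherbe and Vayatis (2017). For objectives that decrease like $\|x-x^\star\|^\kappa$ with $\kappa>1$, they state the upper bound $n^{-\kappa^2/(d(\kappa-1))}$ up to logarithms, after their Theorem 15. Their lower bound, Theorem 16, is exponentially small. Our full-memory case removes the logarithms, supplies the matching lower bound, and gives the limit law for $\kappa=2$.

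Serré et al. (2024) bound the excluded volume by a union bound, and our Lemma 2 is a weighted form of that argument. The weight is the integrand that governs certified optimization (Hansen, Jaumard, and Lu 1991; Bachoc, Cesari, and Gerchinovitz 2021; Zhao 2026). Counting queries by packing is also standard there (Bouttier et al. 2020). These works do not limit memory. Lyu and Huang (2026) do, for a different objective: minimax cumulative regret in Lipschitz bandits.

Random sequential adsorption (RSA) originates in the parking problem of Rényi (1958). We borrow the technique of backward chains from Penrose (2001) and Penrose and Yukich (2002), and the idea of local saturation from Schreiber, Penrose, and Yukich (2007). Our optimal constant involves partial coverings, studied by Erdős, Few, and Rogers (1964). Its derivation follows the tiling method of asymptotic quantization (Graf and Luschgy 2000).

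## 3 Problem Setting

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter $D$ and inradius $a>0$. Write $\mu$ for the uniform distribution on $\mathcal X$, $B(x,r)$ for the open Euclidean ball, and $\omega_d$ for the volume of $B(0,1)$.

**Assumption 1.** The objective $f:\mathcal X\to\mathbb R$ is nonconstant and $k$-Lipschitz. The test uses a fixed slope $\varepsilon>k$.

Define the gap and the near-optimal volume by
$$\Delta(x)=\max f-f(x),\qquad V(r)=\mu\{\Delta\le r\}.$$
The regret of a method $M$ after evaluating $x_1,\dots,x_n$ is $\mathcal R_M(n)=\min_{i\le n}\Delta(x_i)$.

## 4 Background

Proposals are drawn independently from $\mu$. Given $t$ evaluations and a memory $\mathcal I_t\subseteq\{1,\dots,t\}$, a proposal $x$ is evaluated if and only if
$$\min_{i\in\mathcal I_t}\big(f(x_i)+\varepsilon\|x-x_i\|\big)\ \ge\ \max_{j\le t}f(x_j).\tag{1}$$
Equivalently, if $g$ is the current regret, each stored point $p$ *excludes* the ball $B(p,(\Delta(p)-g)/\varepsilon)$. The rest of $\mathcal X$ is the *acceptance region*. Initially the memory is empty and $g=\infty$.

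**Definition 1 (Memory rules).** An *$m$-memory rule* chooses, after each evaluation, a set $\mathcal I_t$ with $|\mathcal I_t|\le m$. It may randomize, recall points it has dropped, and know $f$. *Worst-$m$* chooses the $\min(m,t)$ lowest values, breaking ties arbitrarily.

Worst-$m$ is ECPv2 with the projection switched off and the slope frozen. With $m\ge n$ it is LIPO. The following observation underlies the known comparison of LIPO with PRS.

**Lemma 1.** *Under any memory rule, the current regret equals the smallest gap among all proposals so far, evaluated or not.*

*Proof.* If $\Delta(x)\le g$, then $\Delta(p)-g\le\Delta(p)-\Delta(x)\le\varepsilon\|x-p\|$ for every $p$. So $x$ is accepted. ∎

A memory therefore affects only how many proposals the budget pays for.

## 5 Instance-Optimality of Worst-$m$

Excluding a region of gap $\Delta$ takes balls of radius about $\Delta/\varepsilon$. This suggests the following measure of cost.

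**Definition 2 (Memory profile).** For real $j>0$, let
$$\nu(dx)=\Big(\frac{\varepsilon D}{\Delta(x)}\Big)^d\mu(dx),\qquad s(j)=\inf\{s\ge0:\nu\{\Delta>s\}\le j\},\qquad W(j)=V(2s(j)).$$
Also set $b=\big(D/(a(1-k/\varepsilon))\big)^d$.

The profile $W$ is nonincreasing. It bounds what any memory can exclude.

**Lemma 2.** *Any memory of at most $m$ points has an acceptance region of measure at least $W(2bm)/(1+2^d)$.*

**Theorem 1 (Finite-time bounds).** *Let Assumption 1 hold, and let $1\le m\le n$ and $r>0$.*

*(i) Every $m$-memory rule $M$ satisfies*
$$\mathbb P\big(\mathcal R_M(n)\le r\big)\le(1+2^d)\,\frac{nV(r)}{W(2bm)}.$$

*(ii) For every integer $\ell\ge1$ with $m\ge8^{d+1}\ell$,*
$$\mathbb P\big(\mathcal R_{\text{Worst-}m}(n)>r\big)\le e^{-\ell}+\exp\Big(-\frac{nV(r)}{2\,W\big(m/(8^{d+1}\ell)\big)}\Big).$$

**Corollary 1 (Instance-optimality).** *Let $C=\lceil2b\cdot8^{d+1}\rceil$. Suppose some $m$-memory rule reaches regret $r$ within $n$ evaluations with probability at least $1/2$. Then, for every integer $\ell\geq 1$, Worst-$(C\ell m)$ reaches regret $r$ within $C\ell n$ evaluations with probability at least $1-2e^{-\ell}$.*

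**Corollary 2 (Sharp rates).** *Suppose $\Delta(x)\asymp\|x-x^\star\|^\kappa$ on $\mathcal X$. At any fixed confidence level, for all large $m$ and all $n\ge m$,*
$$\mathcal R_{\text{Worst-}m}(n)=\begin{cases}\Theta\big(m^{-\frac{\kappa}{d(\kappa-1)}}\,n^{-\frac\kappa d}\big),&\kappa>1,\\[2pt] e^{-\Theta(m)}\,n^{-1/d},&\kappa=1.\end{cases}$$
*The lower bounds hold for every $m$-memory rule.*

Proofs are in Appendix A.

**Discussion.** Roughly, $n$ evaluations with memory $m$ are worth $n/W(m)$ random samples. Overlap among the worst points is harmless because they screen one another: once the regret is small, they form a packing.

For $\varepsilon\ge2k$ we have $b\le(2D/a)^d$, so the slope matters only through $\nu\propto\varepsilon^d$. When $k$ is unknown, one may take $\varepsilon=\ln n$. Corollary 2 then holds with $m/\varepsilon^d$ in place of $m$, provided this ratio is large.

## 6 Exact Regret at a Smooth Maximum

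**Assumption 2.** The maximizer $x^\star$ is unique and interior, and $\Delta(x^\star+h)=(\tfrac12+o(1))\,h^\top Hh$ as $h\to0$, with $H$ positive definite.

Define the normalized regret and a scale constant by
$$Z_M(n)=\sqrt{\det H}\,\Big(\frac{\mathcal R_M(n)}{2\varepsilon^2}\Big)^{d/2},\qquad A=\frac{\operatorname{vol}(\mathcal X)\det H}{\omega_d(2\varepsilon)^d}.$$

Near $x^\star$, an exclusion ball is much smaller than its distance to $x^\star$, so neighboring balls have almost equal radii. Locally, test (1) becomes the following process.

**Definition 3 (RSA).** Let $\Pi$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $dz\,d\sigma/\omega_d$. A point is *kept* if no earlier kept point lies at distance less than $1$. Let $\rho(\sigma)$ be the expected number of points of $B(0,1)$ kept by time $\sigma$, and set
$$J_d=\rho(\infty),\qquad K_d=\int_0^\infty\rho(z^2)\,z^{-2}\,dz.$$

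The derivative $\rho'(\sigma)$ is the probability that the origin is still available, so it lies in $[e^{-\sigma},1]$. The number $2^{-d}J_d\le1$ is the usual jamming density. In particular, $J_1=1.4951\ldots$ is twice Rényi's parking constant. Simulations give $J_2\approx2.19$ and $J_3\approx3.07$ (Zhang and Torquato 2013).

Put
$$\Psi(y,\sigma)=\int_y^\infty\rho(\sigma z^2)\,z^{-2}\,dz,$$
so that $\Psi(0,\sigma)=K_d\sqrt\sigma$ and $\Psi(y,\infty)=J_d/y$. For $0\le y<J_d$, let $\sigma_y$ solve $\Psi(y,\sigma_y)=1$. It is strictly increasing in $y$. For $y\ge J_d$, set $\sigma_y=\infty$. Finally, define
$$F(\sigma)=\int_0^\infty\Big[\frac{\rho\big(\min(\sigma,\sigma_z)\,z^2\big)}{z^2}+(\sigma-\sigma_z)_+\Big]dz.$$
This function depends only on $d$ and is continuous and strictly increasing. It equals $K_d\sqrt\sigma$ for $\sigma\le K_d^{-2}$, and $F(\sigma)\sim J_d\sigma$ as $\sigma\to\infty$.

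**Theorem 2 (Limit law).** *Let Assumptions 1 and 2 hold, let $m\to\infty$ with $n\ge m$, and let $E$ be a standard exponential variable. Then*
$$m^2F^{-1}(n/m)\;Z_{\text{Worst-}m}(n)\ \Rightarrow\ E,$$
*and the number of proposals is $(1+o_P(1))\,Am^2F^{-1}(n/m)$. In particular,*
$$(mn)^{2/d}\,\mathcal R_{\text{Worst-}m}(n)\ \Rightarrow\ \frac{2\varepsilon^2\,(J_dE)^{2/d}}{(\det H)^{1/d}}\qquad\text{if } m=o(n),$$
$$n^{4/d}\,\mathcal R_{\text{LIPO}}(n)\ \Rightarrow\ \frac{2\varepsilon^2\,(K_d^2E)^{2/d}}{(\det H)^{1/d}}.$$

The proof is in Appendix B.

**Discussion.** For $1\ll m\ll n$, doubling the memory is asymptotically worth exactly as much as doubling the budget. The limit depends neither on the domain nor on the shape of $f$ away from $x^\star$, although the rule stores only its worst points. The gain is paid for in rejections: each evaluation takes about $Am/J_d$ proposals.

## 7 The Optimal Memory

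A jammed packing is an inefficient covering, which leaves room for a better constant. For $\lambda>0$, let
$$\psi(\lambda)=\inf_{Q,P}\frac{\operatorname{vol}\big(Q\setminus\bigcup_{p\in P}B(p,1)\big)+\lambda\,\omega_d|P|}{\operatorname{vol}(Q)},$$
where $Q$ ranges over cubes and $P$ over finite subsets of $\mathbb R^d$. Define
$$I_d=\int_0^\infty\psi(z^{-2})\,dz,\qquad\Gamma_d=I_d^2/4.$$

> **Algorithm 1: Cover-$m$**
>
> **Input:** $n$, $m$, $\varepsilon$, and $\alpha\in(0,1)$.
>
> 1. Run Worst-$\lceil\alpha m\rceil$ for $\lceil\sqrt{mn}\rceil$ evaluations.
> 2. Among all sets of at most $m$ evaluated points, select one whose acceptance region has the least volume.
> 3. Use that set as the memory for the remaining evaluations.

Cover-$m$ uses only observed values. It serves to show attainability: it archives the points of Step 1, and we do not claim that Step 2 is efficient.

**Theorem 3 (Optimal constant).** *Let Assumptions 1 and 2 hold, let $m\to\infty$ with $m=o(n)$, and fix $u>0$.*

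*(i) Any $m$-memory rules $M$ satisfy $\liminf\mathbb P\big(mn\,Z_M(n)>u\big)\ge e^{-u/\Gamma_d}$.*

*(ii) Cover-$m$ satisfies $\limsup\mathbb P\big(mn\,Z_{\text{Cover-}m}(n)>u\big)\le e^{-(1-\alpha)u/\Gamma_d}$.*

**Proposition 1.** *We have $\Gamma_1=1$. In every dimension, $1\le\Gamma_d\le4$ and $\Gamma_d<J_d\le2^d$. As $d\to\infty$,*
$$J_d/\Gamma_d\ge(1+o(1))\,d/(4e^{3/2}).$$

Proofs are in Appendix C.

| Method | Points in the test | Asymptotic law of $Z(n)$ |
|---|---|---|
| PRS | $0$ | $AE/n$ |
| Worst-$m$ | $m$ | $J_dE/(mn)$ |
| Cover-$m$ | $m$ | at most $\Gamma_dE/((1-\alpha)mn)$ |
| Any $m$-memory rule | $m$ | at least $\Gamma_dE/(mn)$ |
| LIPO | $n$ | $K_d^2E/n^2$ |

*Table 1: Normalized regret at a nondegenerate maximum, for $1\ll m\ll n$. Inequalities are in stochastic order.*

**Discussion.** Worst-$m$ needs $J_d/\Gamma_d$ times the optimal memory, a factor that is unbounded in $d$. At equal memory, its regret is larger by the factor $(J_d/\Gamma_d)^{2/d}$. This equals $2.23\ldots$ for $d=1$ and lies in $(1,4]$ in every dimension.

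## 8 Conclusion

The worst evaluations are the right ones to remember, up to constants, on every Lipschitz function. At a smooth maximum they arrange themselves as a random sequential packing, which determines both the exact regret and the loss relative to the best memory.

The results concern the memory mechanism in isolation and do not cover the random projection or growing slope of ECPv2. Optimality is among memory rules for test (1). The finite-time constants are exponential in $d$, and the limit laws hold for fixed $d$.

## Appendix A: Instance-Optimality

For $x\in\mathcal X$ and $0<r\le D$,
$$(r/D)^d\le\mu(B(x,r))\le(r/a)^d.\tag{2}$$
The first bound follows by shrinking $\mathcal X$ toward $x$, and the second from $\operatorname{vol}(\mathcal X)\ge\omega_da^d$. In particular, $V(r)\ge(r/(kD))^d$ for $r\le kD$.

For $\Delta(p)>0$, put $B_p=B(p,\Delta(p)/(7\varepsilon))\cap\mathcal X$. On $B_p$ the gap lies between $\frac67\Delta(p)$ and $\frac87\Delta(p)$, so (2) gives
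$$\nu(B_p)\ge8^{-d}.\tag{3}$$
Points with gaps $2^{-i}\max\Delta$, $i\ge0$, have disjoint sets $B_p$. Hence $\nu\{\Delta>0\}=\infty$ and $s(j)>0$. By continuity of measure,
$$\nu\{\Delta>s(j)\}\le j\le\nu\{\Delta\ge s(j)\}.\tag{4}$$

### Proof of Lemma 2

The ball excluded by $p$ has radius at most $\Delta(p)/\varepsilon$, and on it $\Delta\ge(1-k/\varepsilon)\Delta(p)$. By (2), its $\nu$-measure is at most $b$.

Let $U$ be the acceptance region, and put $j=2bm$, $s=s(j)$ and $h=(\varepsilon D/s)^d$. Then $\nu(\mathcal X\setminus U)\le j/2$. The density of $\nu$ is at most $h$ on $\{\Delta\ge s\}$, so (4) gives $\mu(U)\ge j/(2h)$. The density is at least $2^{-d}h$ on $\{\Delta\le2s\}$, so
$$\mu(\{\Delta\le2s\}\setminus U)\le2^dj/(2h)\le2^d\mu(U).$$
Thus $W(j)\le(1+2^d)\mu(U)$. ∎

### Early and late proposals

Call a proposal $x$ *early* if $\Delta(x)<2g$, where $g$ is the regret just before it is made. Otherwise call it *late*.

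**Lemma 3 (Late points form a packing).** *Consider a set of late evaluated points, each of which was in memory whenever a subsequent one was accepted. Any two of them satisfy*
$$\|p-x\|\ge(\Delta(p)+\Delta(x))/(7\varepsilon).$$
*At most $8^d\nu\{\Delta>s\}$ of them have gap above $2s$.*

*Proof.* Let $p$ precede $x$. Acceptance and lateness give $\varepsilon\|p-x\|\ge\Delta(p)-\Delta(x)/2$. The Lipschitz property gives $\varepsilon\|p-x\|\ge\Delta(x)-\Delta(p)$. Four times the first inequality plus three times the second proves the separation.

The sets $B_p$ are therefore disjoint. They lie in $\{\Delta>s\}$ when $\Delta(p)>2s$, so (3) gives the count. ∎

**Lemma 4 (Early proposals are few).** *Given any past, the expected number of future early proposals in $\{\Delta>s\}$ is at most*
$$\int_{\Delta>s}\frac{d\mu(x)}{V(\Delta(x)/2)}\ \le\ 2^d\,\nu\{\Delta>s\}.$$

*Proof.* By Lemma 1, a proposal at $x$ can be early only if no previous proposal had gap at most $\Delta(x)/2$. For the $i$-th future proposal, this has probability at most $(1-V(\Delta(x)/2))^{i-1}$. Sum over $i$, integrate over $x$, and use $V(r)\ge(r/(kD))^d$. ∎

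### Proof of Theorem 1

(i) Given the past, the next evaluated point is uniform on the acceptance region. Apply Lemma 2 and a union bound over the $n$ evaluations.

(ii) Put $j=m/(8^{d+1}\ell)\ge1$, $s=s(j)$ and $q=\lceil e2^dj\rceil\le8^dj$. By Lemma 4, (4) and Markov's inequality, given any past, the probability of $q$ more early proposals in $\{\Delta>s\}$ is at most $1/e$. Restart this bound after each group of $q$. With probability at least $1-e^{-\ell}$, fewer than $\ell q\le m/8$ such proposals ever occur. Work on this event.

While at most $m$ evaluated points have gap above $2s$, Worst-$m$ stores all of them. During that period, Lemma 3 bounds their number by $m/8+8^dj\le m/4$. The number grows in steps of one, so it never exceeds $m/4$.

Hence at least $n/2$ of the first $n$ evaluations lie in $S=\{\Delta\le2s\}$. If $r\ge2s$, we are done. Otherwise, consider the first $\lceil n/2\rceil$ proposals that fall in $S$. On our event they are all made by the $n$-th evaluation. Unconditionally, they are independent and uniform on $S$, so they all miss $\{\Delta\le r\}$ with probability at most $\exp(-nV(r)/(2W(j)))$. Lemma 1 completes the proof. ∎

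### Proofs of Corollaries 1 and 2

For Corollary 1, memory beyond the budget is never used, so assume $m\le n$. Part (i) gives $nV(r)/W(2bm)\ge1/(2+2^{d+1})$. Part (ii), applied with $C\ell m$ and $C\ell n$, bounds the failure probability by $e^{-\ell}+\exp(-C\ell/(4+2^{d+2}))\le2e^{-\ell}$.

For Corollary 2, we have $V(r)\asymp r^{d/\kappa}$ for small $r$. Integration gives $\nu\{\Delta>s\}\asymp s^{-d(\kappa-1)/\kappa}$ if $\kappa>1$, and $\nu\{\Delta>s\}\asymp\ln(1/s)$ if $\kappa=1$. Thus $s(j)\asymp j^{-\kappa/(d(\kappa-1))}$ or $s(j)=e^{-\Theta(j)}$, respectively. At fixed confidence, each part of Theorem 1 gives a bound of order $s(j)\,n^{-\kappa/d}$ with $j\asymp m$. ∎

## Appendix B: The Limit Law

### Scaling

Let the proposals arrive at the times of a unit-rate Poisson clock. By Lemma 1, the regret at clock time $T$ exceeds $r$ with probability $e^{-TV(r)}$. The volume of an ellipsoid gives
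$$A\,V(r)\sim\sqrt{\det H}\,\big(r/(2\varepsilon^2)\big)^{d/2}\qquad(r\to0).\tag{5}$$

In a run, *time $\sigma$* means clock time $Am^2\sigma$. Define the *level* and *radius* of a point by
$$w(x)=m\sqrt{\det H}\,\big(\Delta(x)/(2\varepsilon^2)\big)^{d/2},\qquad r(x)=\Delta(x)/\varepsilon.$$
Assumption 2 implies $\Delta(x)\asymp\|x-x^\star\|^2$ on $\mathcal X$. We use the following facts as $m\to\infty$.

- **(F1)** $Am\,\mu\{w\le y\}\to y$, by (5). So a level interval of length $\theta$ receives $(1+o_P(1))\,m\theta\sigma$ proposals in a time interval of length $\sigma$.
- **(F2)** $\operatorname{vol}B(x,r(x))/\operatorname{vol}(\mathcal X)=\beta(x)$, where $\beta(x):=w(x)^2/(Am^2)$.
- **(F3)** Uniformly over levels in a compact subset of $(0,\infty)$, we have $\|x-x^\star\|\asymp m^{-1/d}$ and $r(x)\asymp m^{-2/d}$. Moreover, $\Delta(x')/\Delta(x)\to1$ if $\|x'-x\|=o(m^{-1/d})$.
- **(F4)** If $p$ excludes $x$, then $\varepsilon\|p-x\|<\Delta(p)\le\Delta(x)+k\|p-x\|$, so $\|p-x\|<\Delta(x)/(\varepsilon-k)$.
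- **(F5)** For fixed $0<y'<y$ and large $m$, a point of level at most $y'$ and a point of level above $y$ cannot exclude one another. Otherwise they would be within $O(m^{-2/d})$ of each other, contradicting (F3).

### Jamming is robust

A *backward chain* is a sequence of points of $\Pi$ with decreasing times and consecutive distances at most $2$.

**Lemma 5.** *Almost surely, the open unit balls around the kept points cover $\mathbb R^d$. For each $\delta>0$ there are $L_0,L<\infty$ and $\eta\in(0,1/2)$ such that the following hold together with probability at least $1-\delta$.*

*(a) Every backward chain starting in $B(0,2)\times(0,L_0]$ stays in $B(0,L)$.*

*(b) In $B(0,L)\times(0,L_0]$, no point has time at most $\eta$, and no two points have distance in $[1-\eta,1+\eta]$.*

*(c) The balls of radius $1-\eta$ around the points kept by time $L_0$ cover $B(0,1)$.*

*Proof.* The expected number of $i$-step backward chains from a point of time at most $L_0$ is at most $(2^dL_0)^i/i!$. So only finitely many points are reachable from a bounded set. This also shows that RSA is well defined.

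Let $U$ be the set of locations at distance at least $1$ from every kept point. Every rational ball receives a point of $\Pi$, which is either kept or blocked. Hence $U$ has empty interior.

Consider the map $(z,e_1,\dots,e_l)\mapsto(z+e_1,\dots,z+e_l)$ on $\mathbb R^d\times(S^{d-1})^l$. Its derivative is surjective exactly when the $e_i$ are linearly independent. By Sard's theorem, its critical values form a null set. Almost surely, no tuple of distinct points of $\Pi$ has its locations in that set.

Suppose $z\in U$, and let $z+e_1,\dots,z+e_l$ be the kept points at distance exactly $1$ from $z$, possibly with $l=0$. The $e_i$ are linearly independent, so some $h$ has $\langle h,e_i\rangle<0$ for all $i$. Kept points are locally finite, so $z+th$ is interior to $U$ for small $t>0$. This contradiction shows that $U$ is empty.

By compactness, finitely many of the balls cover the closed unit ball, and they still do so after a slight shrinking. Now choose $L_0$ and $\eta$ for (c), then $L$ for (a), and finally decrease $\eta$ for (b). ∎

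### Counting evaluations

**Lemma 6.** *Fix $y>0$ and $\sigma\in(0,\infty]$. For each $m$, take a rule, with memory of any size, that always stores every evaluated point of level above $y$. The number of such points at time $\sigma$ is $m\Psi(y,\sigma)+o_P(m)$.*

*Proof.* **Step 1: Reduction to a shell.** Since $V(\Delta(x)/2)\asymp\|x-x^\star\|^d$, the integral in Lemma 4 bounds the expected number of early proposals of level above $y$ by $O(\ln m)$. Since $\nu\{\Delta>s\}=O(s^{-d/2})$, Lemma 3 bounds the number of late evaluations of level above $y'\ge y$ by $O(m/y')$. It therefore suffices to show, for each fixed $y'>y$, that the number of late evaluations with level in $(y,y']$ is
$$m\int_y^{y'}\rho(\sigma z^2)\,z^{-2}\,dz+o_P(m).\tag{6}$$

Let $Y(x)$ count the late points of level above $y$ evaluated in $B(x,r(x))$ by time $\sigma$. On any compact range of positive levels, Lemma 3 and (F3) bound $Y(x)$ by a constant depending only on $d$, for large $m$.

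**Step 2: Local coupling.** Fix $\delta$, and take $L_0,L,\eta$ from Lemma 5. Let $w(x)\in[y_1,y_2]$, where $y<y_1<y_2$ are fixed. Rescale the proposals by
$$(x',T)\mapsto\big((x'-x)/r(x),\ \beta(x)T\big).$$
After adding independent fictitious points outside $\mathcal X$, (F2) shows that this yields a copy $\Pi_x$ of $\Pi$. For large $m$, no fictitious point lies in $B(0,L+2)$.

Let $G_x$ be the event that $\Pi_x$ satisfies (a)–(c) and that the regret at rescaled time $\eta$ is at most $\eta\Delta(x)/2$. The last condition fails with probability
$$\exp\big(-\eta V(\eta\Delta(x)/2)/\beta(x)\big)=e^{-\Omega(m)}.$$
So $\mathbb P(G_x)\ge1-\delta-o(1)$, uniformly in $x$.

On $G_x$, consider a proposal in $B(0,L)$ after rescaled time $\eta$. For large $m$ it is late. By (F4), only points at bounded rescaled distance can exclude it. By (F3), all evaluated points at such distance have level above $y$, so they are stored. Their rescaled exclusion radii lie in $(1-\eta,1+\eta)$. The proposal is therefore rejected if an earlier evaluated point lies within $1-\eta$, and accepted if none lies within $1+\eta$.

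By (a), (b) and induction in time over the points reached by backward chains, the rule and RSA make the same decisions in $B(0,2)\times(0,L_0]$. By (c), both reject all later points in $B(0,1)$.

Now run RSA using only the points of $\Pi_x$ in $B(0,L)\times(0,L_0]$. Let $Y'(x)$ count those kept in $B(0,1)$ by rescaled time $\sigma w(x)^2$. On $G_x$, it equals both $Y(x)$ and the unrestricted RSA count. All three counts are bounded, so
$$\mathbb E|Y(x)-Y'(x)|+\big|\mathbb EY'(x)-\rho(\sigma w(x)^2)\big|=O(\delta)+o(1).$$

**Step 3: Averaging.** On $\{y_1\le w\le y_2\}$, the measure $d\mu/(m\beta)=Am\,w^{-2}d\mu$ has bounded mass. It gives mass $O(1/m)$ to any ball of radius $O(m^{-2/d})$. The variables $Y'(x)$ and $Y'(x')$ are independent beyond a distance of that order. The integral of $Y'$ thus has variance $O(1/m)$. Using (F1) and letting $\delta\to0$, we obtain
$$\frac1m\int_{y_1\le w\le y_2}\frac{Y(x)}{\beta(x)}\,d\mu(x)\ \xrightarrow{P}\ \int_{y_1}^{y_2}\rho(\sigma z^2)\,z^{-2}\,dz.\tag{7}$$

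By (F2) and (F3), uniformly for $p$ in a compact range of positive levels,
$$\int\mathbf 1\{\|x-p\|<r(x)\}\,\frac{d\mu(x)}{\beta(x)}\to1,$$
and the contributing $x$ have level $w(p)+o(1)$. Fix a small $\theta>0$. Up to factors $1+o(1)$, the count in (6) lies between the integrals of $Y/\beta$ over the levels $[y+\theta,y'-\theta]$ and $[y-\theta,y'+\theta]$. These differ by $O(\theta m)$, because $Y$ is bounded. Apply (7) to the first and let $\theta\to0$. ∎

### Proof of Theorem 2

Fix $y>0$. The *augmented rule* stores the $m$ worst points together with all evaluated points of level above $y$. On the same proposals, it coincides with Worst-$m$ while there are at most $m$ points of the latter kind. Applying Lemma 6 to it gives two statements about Worst-$m$.

**(A)** Suppose $\sigma<\sigma_y$, or $\sigma=\infty$ and $y>J_d$. Then $\Psi(y,\sigma)<1$, so the two rules agree up to time $\sigma$ with probability tending to one. For each $y'\ge y$, the number of evaluations of level above $y'$ by that time is $m\Psi(y',\sigma)+o_P(m)$.

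**(B)** Suppose $\sigma_y<\sigma<\infty$ and $y'<y$. Then $\Psi(y,\sigma)>1$, so with probability tending to one the memory lies in $\{w>y\}$ from time $\sigma$ onward. By (F5), every subsequent proposal of level at most $y'$ is evaluated.

Let $N(\sigma)$ be the total number of evaluations by time $\sigma$.

**Fixed $\sigma$.** We show that $N(\sigma)/m\to F(\sigma)$ in probability. Fix $\theta>0$, put $y_i=i\theta$, and choose $l$ with $y_l>J_d$. For $1\le i<l$, set
$$\sigma_i^-=\min(\sigma,\sigma_{y_{i-1}}),\qquad\sigma_i^+=\min(\sigma,\sigma_{y_{i+3}}).$$

In the layer $\{y_i<w\le y_{i+1}\}$, statement (A) counts the evaluations up to time $\sigma_i^-$. By (B), every proposal in this layer between $\sigma_i^+$ and $\sigma$ is evaluated. Between $\sigma_i^-$ and $\sigma_i^+$, we bound evaluations by proposals using (F1). Up to $o_P(1)$, the layer's contribution to $N(\sigma)/m$ lies in $[c_i,\ c_i+\theta(\sigma_i^+-\sigma_i^-)]$, where
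$$c_i=\int_{y_i}^{y_{i+1}}\rho(\sigma_i^-z^2)\,z^{-2}\,dz+\theta(\sigma-\sigma_i^+).$$

Its contribution to $F(\sigma)$ lies in the same interval. Indeed, $\sigma_i^-\le\min(\sigma,\sigma_z)\le\sigma_i^+$ on the layer, and $\rho$ is increasing and $1$-Lipschitz. The lengths of these intervals sum to at most $4\theta\sigma$.

Levels below $\theta$ contribute at most $\theta\sigma+o_P(1)$ to either quantity. Levels above $y_l$ contribute $\Psi(y_l,\sigma)+o_P(1)$ to both, by (A). Letting $\theta\to0$ proves the claim.

**Diverging $\sigma$.** Let $\sigma\to\infty$ with $m$. By (A) at $y=J_d+\theta$, with probability tending to one, fewer than $m$ points above that level are ever evaluated. By (B), every proposal of level at most $J_d-\theta$ is evaluated after a fixed time. With (F1), this gives $N(\sigma)/(m\sigma)\to J_d$ in probability.

**Conclusion.** Let $T_n$ be the clock time of the $n$-th evaluation. Along any subsequence on which $n/m$ converges in $[1,\infty]$, the two cases and monotonicity give
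$$T_n\big/\big(Am^2F^{-1}(n/m)\big)\xrightarrow{P}1.$$
Hence this holds along the whole sequence. The law of large numbers for the clock gives the number of proposals.

The regret is monotone in clock time, and its tail at a deterministic time $T$ is $e^{-TV(r)}$. Sandwich $T_n$ between $(1\pm\theta)Am^2F^{-1}(n/m)$, apply (5), and let $\theta\to0$ to obtain the exponential limit. The special cases follow from $F^{-1}(v)\sim v/J_d$ as $v\to\infty$ and $F^{-1}(1)=K_d^{-2}$. ∎

## Appendix C: The Optimal Constant

### Proof of Proposition 1

If a pattern $(Q,P)$ covers a fraction $c$ of $Q$, then $\omega_d|P|\ge c\operatorname{vol}(Q)$. So $\psi(\lambda)\ge\min(1,\lambda)$, which gives $I_d\ge2$. Equality holds for $d=1$, since an interval is both a ball and a cube.

Next, place Poisson points of intensity $v/\omega_d$ in the unit neighborhood of a large cube. Taking expectations gives $\psi(\lambda)\le e^{-v}+\lambda v$. Optimizing over $v\ge0$,
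$$I_d\le1+\int_1^\infty\frac{1+2\ln z}{z^2}\,dz=4.$$

Using the kept points of RSA instead, Lemma 5 gives $\psi(\lambda)\le\min(1,J_d\lambda)$. Open unit balls that cover $\mathbb R^d$ must overlap, so $J_d>1$ by stationarity. A single ball inside a cube shows that $\psi(\lambda)<1$ for $\lambda<1$. The bound on $\psi(z^{-2})$ is therefore strict for $1<z<\sqrt{J_d}$, and
$$I_d<\int_0^\infty\min(1,J_dz^{-2})\,dz=2\sqrt{J_d}.$$
Balls of radius $1/2$ around kept points are disjoint, so $J_d\le2^d$.

Finally, take the kept points within distance $1$ of a large cube and repeat them periodically. This covers $\mathbb R^d$, with expected density tending to $J_d$ as the cube grows. Coxeter, Few, and Rogers (1959) proved that every covering of $\mathbb R^d$ by equal balls has density at least $(1+o(1))\,d/e^{3/2}$ as $d\to\infty$. Together with $\Gamma_d\le4$, this gives the last claim. ∎

### Optimal coverings near the maximizer

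**Lemma 7.** *(a) Any $m$ balls $B(p,r(p))$ leave uncovered a subset of $\mathcal X$ of measure at least $(\Gamma_d-o(1))/(Am)$, uniformly in their centers.*

*(b) Fix $q\in(0,1)$ and $y,\theta>0$. There is $\eta>0$ such that, for large $m$, some set of at most $(q-\eta)m$ points $p$, with levels in $[\eta,y-\eta]$, has the following property. The balls $B(p,(1-\eta)r(p))$ cover $\{w\le y\}$ except for measure at most $(\Gamma_d/q+\theta)/(Am)$.*

*Proof.* Use coordinates $x=x^\star+m^{-1/d}v$. The level converges locally uniformly to a continuous function $w_\infty(v)$, homogeneous of degree $d$. The measure $Am\mu$ becomes a fixed multiple $\pi$ of Lebesgue measure, with $\pi\{w_\infty\le z\}=z$. By (F2), the ball $B(p,r(p))$ has $\pi$-measure $w(p)^2/m$.

Fix $\delta>0$. Partition $\mathbb R^d\setminus\{0\}$ into countably many cubes $Q_i$ such that $w_i<w_\infty<(1+\delta)w_i$ on the closure of $Q_i$, for some numbers $w_i>0$. The function $\psi$ is nondecreasing, so for every $\gamma>0$,
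$$\frac{\gamma I_d}{1+\delta}\le\sum_i\pi(Q_i)\,\psi\Big(\frac{\gamma^2}{(1+\delta)^2w_i^2}\Big),\qquad\sum_i\pi(Q_i)\,\psi(w_i^{-2})\le(1+\delta)I_d.\tag{8}$$

**(a)** Keep finitely many cubes, and shrink them slightly so that their closures are disjoint. By (F3) and (F4), for large $m$ a ball meeting $Q_i$ meets no other retained cube and has $\pi$-measure at most $(1+\delta)^2w_i^2/m$.

Suppose $m_i$ balls meet $Q_i$, and let $U$ be the uncovered set. Enlarge these balls to that common size and apply the definition of $\psi$:
$$\pi(U\cap Q_i)+\gamma^2\frac{m_i}{m}\ \ge\ \pi(Q_i)\,\psi\Big(\frac{\gamma^2}{(1+\delta)^2w_i^2}\Big).$$
Sum over $i$, using $\sum m_i\le m$, and let $m\to\infty$. Then remove the shrinking and truncation, and let $\delta\to0$. By (8), $\liminf\pi(U)\ge\gamma I_d-\gamma^2$. Take $\gamma=I_d/2$.

**(b)** For each $i$, choose a nearly optimal pattern for $\psi(w_i^{-2})$. Let $u_i$ be its uncovered fraction and $v_i=\omega_d|P|/\operatorname{vol}(Q)$ its density. Put
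$$S_1=\sum_i\pi(Q_i)u_i,\qquad S_2=\sum_i\pi(Q_i)v_i/w_i^2.$$
By (8), the patterns can be chosen so that $S_1+S_2\le(1+\delta)I_d+\delta$.

Dilate the partition by $\gamma^{1/d}$, keeping the patterns. Both $\pi(Q_i)$ and $w_i$ are multiplied by $\gamma$, so $(S_1,S_2)$ becomes $(\gamma S_1,S_2/\gamma)$. Choose $\gamma=(S_2+\delta)/q$. Then $S_2/\gamma<q$, and the arithmetic–geometric mean inequality gives
$$\gamma S_1\le\frac{(S_1+S_2+\delta)^2}{4q}\le\frac{\Gamma_d}{q}+\frac\theta3$$
for small $\delta$.

Subdividing if necessary, retain finitely many cubes whose closures lie in $\{w_\infty<y\}$ and which fill that set up to $\pi$-measure $\theta/3$. Tile each retained $Q_i$ with copies of its pattern, scaled so that each ball has $\pi$-measure $w_i^2/m$. The tiles shrink as $m\to\infty$, so boundary effects vanish.

This uses at most $(S_2/\gamma+o(1))m$ balls. It leaves $\pi$-measure at most $\Gamma_d/q+2\theta/3+o(1)$ uncovered in $\{w\le y\}$. The strict inequalities $w_i<w_\infty<y$ on finitely many closed cubes, together with $S_2/\gamma<q$, provide $\eta$. ∎

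### Proof of Theorem 3

Let $r_\ast$ be the regret at which $mnZ=u$. By (5), $V(r_\ast)\sim u/(Amn)$.

**(i)** Each exclusion ball is contained in $B(p,r(p))$. By Lemma 7(a), given any past, the next evaluation has gap at most $r_\ast$ with probability at most $(u+o(1))/(\Gamma_dn)$. Multiply the complementary probabilities over the $n$ evaluations.

**(ii)** Fix a small $\theta>0$ and put $y_\pm=J_d/\alpha\pm\theta$. Levels are still defined using $m$, so the threshold $J_d$ in (A) and (B) becomes $J_d/\alpha$ for Worst-$\lceil\alpha m\rceil$.

By Theorem 2, there are deterministic times $T^{(m)}$ with $T^{(m)}/m^2\to\infty$ such that Step 1 lasts beyond clock time $T^{(m)}$ with probability tending to one. We exhibit a good candidate for Step 2 by treating three ranges of levels.

*Levels above $y_+$.* By (A), Step 1 agrees with the augmented rule at level $y_+-\theta/2$, with probability tending to one. Under that rule, (F5) shows that the part of the acceptance region in $\{w>y_+\}$ only shrinks.

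The integral of its expected measure over clock time equals the expected number of evaluations there. This is $O(m)$ by Lemmas 3 and 4. Its expected measure at clock time $T^{(m)}$ is therefore $O(m/T^{(m)})=o(1/m)$. So the final memory of Step 1 excludes all but $o_P(1/m)$ of this range.

*Levels at most $y_-$.* Apply Lemma 7(b) with $q=1-\alpha$ and $y=y_-$. By (B), with probability tending to one, Step 1 evaluates all proposals in this range after a clock time $O(m^2)$. Between then and $T^{(m)}$, each designed center $p$ receives a proposal within distance $\eta r(p)/2$, except with probability $\exp(-\Omega(T^{(m)}/m^2))=o(1)$.

The regret at $T^{(m)}$ is $o_P(m^{-2/d})$. By (F3), the ball excluded by such a nearby point thus contains $B(p,(1-\eta)r(p))$. Select one nearby point for each center that has one. The remaining $o_P(m)$ centers each account for measure $O(m^{-2})$, for a total of $o_P(1/m)$.

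*Levels between $y_-$ and $y_+$.* By (F1), this range has measure $(2\theta+o(1))/(Am)$.

For large $m$, the selected points and the final memory of Step 1 number at most $m$ in total. The acceptance region chosen in Step 2 therefore has measure at most
$$\frac{\Gamma_d/(1-\alpha)+3\theta+o_P(1)}{Am}.$$

In Step 3 this region only shrinks, and it contains $\{\Delta\le r_\ast\}$ as long as the regret exceeds $r_\ast$. There remain $(1-o(1))n$ evaluations. Hence
$$\limsup\mathbb P\big(\mathcal R_{\text{Cover-}m}(n)>r_\ast\big)\le\exp\Big(-\frac{u}{\Gamma_d/(1-\alpha)+3\theta}\Big).$$
Let $\theta\to0$. ∎
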